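# Regret of Networked LinUCB with Anomaly Detection: A Counterexample and Two Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked bandit pools observations across connected users, a few of whom may deviate from the network model. Cheng and Maghsudi proposed the algorithm NELA for this setting and stated a regret bound of order $dn\sqrt T\log T$. That theorem cannot be proved at full strength, because it is false. We give an instance that satisfies all of its assumptions and on which NELA has linear regret.

We then give short proofs of the same bound in two corrected forms. For NELA itself, it holds whenever the influence matrix is invertible, after an instance-dependent burn-in. If one sieving step is added to the arm selection, it holds for every network and every horizon. Neither proof needs support recovery.

**Index Terms:** contextual bandits, anomaly detection, Lasso, regret analysis.

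## I. Introduction

In a contextual bandit, a learner repeatedly picks an arm from its features and sees only that arm's payoff. When the users form a network, feedback from one user reduces the uncertainty about others. Such sharing can mislead the learner about a user whom the network describes incorrectly.

Cheng and Maghsudi [1] model these anomalous users by a sparse residual. Their algorithm, NELA, combines collaborative ridge regression with a thresholded Lasso. Their main result [1, Theorem 1], restated as (2) below, is a regret bound derived from thirteen lemmas. This paper examines how much of that bound is true and how simply it can be proved. The contributions are the following.

- **The theorem as stated is false.** NELA can have linear regret with probability arbitrarily close to one (Theorem 3). Either the statement or the algorithm has to change.
- **For the unchanged algorithm,** two lemmas give regret $O(\sqrt{T\log T})$ on each instance with an invertible influence matrix (Theorem 1). This yields (2) with a different burn-in time.
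- **For the unchanged bound,** one added sieving step gives (2) on all instances, with no burn-in and no diversity assumption (Theorem 2). The proof takes half a page.

Section II discusses earlier work. Sections III and IV describe the model and the algorithm. Section V states the results, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

NELA builds on the collaborative algorithm of Wu *et al.* [2] and the thresholded Lasso bandit of Ariu *et al.* [3]. We know of no analysis of it other than [1]. The only bandit result that we use without proof is the standard ridge regression lemma of [4].

One line of research obtains exploration from the diversity of contexts. The symmetrization in our Lemma 1 comes from the analyses of greedy policies in [5] and [6]. We add a comparison that transfers it to optimistic policies. Reference [8] also replaces optimism by growth of the design matrix, in the setting of curved action sets. The quadratic form tracked in Lemma 2 is classical in recursive least squares [7].

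A second line relaxes optimism. Our sieve is a variant of the one of Hamidi and Bayati [9], applied to stacked shared and individual features as in hybrid LinUCB [10]. Theorem 2 applies these known ideas to the present model. Finally, Raghavan *et al.* [11] show that one group of users can harm another under LinUCB. Our counterexample has a similar flavor, but it relies on a residual that the bonus ignores.

## III. Problem Formulation

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $e_i$ is a standard basis vector. We write $N=nd$, and $\lambda$ for the ridge parameter called $\lambda_1$ in [1].

There are $n$ users and a known nonnegative matrix $W\in\mathbb R^{n\times n}$ whose columns sum to one. User $i$ has an unknown feature vector $\theta_i\in\mathbb R^d$ and an unknown residual $v_i\in\mathbb R^d$. Stack these into $\theta,v\in\mathbb R^N$, and put
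$$K=W\otimes I_d,\qquad \mu=K^\top\theta+v.$$

In round $t$, a uniformly random user $u_t$ arrives, independently of the past, with a set $\mathcal A_t$ of $M$ distinct arms. Each arm $x\in\mathcal A_t$ has the features $z=e_{u_t}\otimes x$ and $y=Kz$. The chosen arm has features $z_t,y_t$ and pays
$$r_t=y_t^\top\theta+z_t^\top v+\eta_t=z_t^\top\mu+\eta_t,\tag{1}$$
where $\eta_t$ is conditionally $\sigma$-sub-Gaussian with $\sigma>0$. The regret is $R(T)=\sum_{t\le T}(z_t^*-z_t)^\top\mu$, where $z_t^*$ belongs to a best arm.

**Assumption 1.** Each $v_i$ is either zero or has norm greater than $\gamma>0$.

**Assumption 2.** The support $\mathcal J$ of $v$ has size $s_0\ll N$, and the nonzero entries have size at least $\gamma/\sqrt d$. Moreover, $\|v\|_1\le s_1$, $\|v\|\le s_v$ and $\|\theta\|\le s_\theta$. All arms satisfy $\|x\|\le s_x$ and $\|x\|_\infty\le s_A$.

Define
$$Q_T=\sum_{t\le T}\|We_{u_t}\|^2,\qquad L_T=\log\Big(1+\frac{Q_T}{N\lambda}\Big).$$
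Theorem 1 of [1] asserts that, under Assumptions 1–5 (see Section V for the last three), for all $T\ge\tau$ and with probability at least $1-\delta$, NELA satisfies
$$R(T)=O\big(NL_T\sqrt T\big)+O\big(s_As_1\tau+\log s_0\sqrt{s_0T}\big).\tag{2}$$
Here $\tau$ is an explicit quantity that depends on neither $T$ nor $W$.

**Remark 1 (Reading of the bound).** Reference [1] prints $Q_T$ with rows of $W$, but the trace computation behind it gives columns. The two sums agree for symmetric $W$ and always have the same mean. Theorems 1 and 3 below hold for either version. We also read the last term of (2) as being at least $\sqrt T$, since the explicit bound in the appendix of [1] contains such a term.

## IV. Algorithm

NELA keeps estimates $\hat\theta_t$ and $\hat v_t$, and estimates $\mu$ by $m_t=K^\top\hat\theta_t+\hat v_t$. We index each quantity by the last round whose data it uses. In round $t+1$, the index of an arm is
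$$z^\top m_t+\alpha_t\|y\|_{A_t^{-1}},\qquad A_t=\lambda I+\sum_{s\le t}y_sy_s^\top,\tag{3}$$
with the radius prescribed in [1, Lemma 1]:
$$\alpha_t=(\sigma+2s_xs_v)\sqrt{\log\det(A_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,s_\theta .$$

**Algorithm 1 (NELA [1]).** Start from $\hat\theta_0=\hat v_0=0$. In round $t=1,2,\dots$:

1. Play an arm of $\mathcal A_t$ with the largest index and observe $r_t$.
2. Set $\hat\theta_t=A_t^{-1}\sum_{s\le t}y_s(r_s-z_s^\top\hat v_{s-1})$.
3. Let $\tilde v_t$ minimize $F_t(v')+\ell_t\|v'\|_1$, where
$$F_t(v')=\frac1t\sum_{s\le t}(r_s-y_s^\top\hat\theta_s-z_s^\top v')^2,\qquad \ell_t=\lambda_0\sqrt{\frac{2\log t\,\log N}{t}}.$$
4. Let $J_0=\{j:|\tilde v_t(j)|>4\ell_t\}$ and $J_1=\{j\in J_0:|\tilde v_t(j)|>4\ell_t\sqrt{|J_0|}\}$.
5. Let $\hat v_t$ minimize $F_t$ among vectors supported on $J_1$. Flag each user who has a coordinate in $J_1$.

Ties go to the first arm, and a non-unique minimizer is taken to have least norm. We will use the expansion
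$$tF_t(v')=v'^\top G_tv'-2\xi_t^\top v'+tF_t(0),\tag{4}$$
where $G_t=\sum_{s\le t}z_sz_s^\top$ and $\xi_t=\sum_{s\le t}z_s(r_s-y_s^\top\hat\theta_s)$.

**The sieve.** The bonus in (3) measures uncertainty about $\theta$ only. To account for $v$, give each arm $x$ the feature $\psi(x)=(y,z/\sqrt n)$, and put $\vartheta=(\theta,\sqrt n\,v)$. Then $r_t=\psi_t^\top\vartheta+\eta_t$. Define
$$B_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top,\qquad \hat\vartheta_t=B_t^{-1}\sum_{s\le t}\psi_sr_s,$$
$$\rho_t=\sigma\sqrt{\log\det(B_t/\lambda)+2\log(2/\delta)}+\sqrt\lambda\,(s_\theta+\sqrt n\,s_v).$$
This is the joint ridge regression in [1, Eq. (3)], with $\lambda_2=n\lambda$.

*Sieved NELA* is Algorithm 1 with one change. In round $t+1$, it maximizes (3) only over the arms $x$ that satisfy
$$\psi(x)^\top\hat\vartheta_t+2\rho_t\|\psi(x)\|_{B_t^{-1}}\ \ge\ \max_{x'\in\mathcal A_{t+1}}\Big(\psi(x')^\top\hat\vartheta_t+\rho_t\|\psi(x')\|_{B_t^{-1}}\Big).\tag{5}$$
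An arm attaining the maximum on the right always passes this test.

## V. Theoretical Analysis

### A. Assumptions

The remaining assumptions of [1] are as follows.

**Assumption 3.** The arm tuples $(x_1,\dots,x_M)$ are i.i.d. from a centered sub-Gaussian law $p$, independently of the user and the past. Write $\Sigma=\frac1M\sum_a\mathbb E[x_ax_a^\top]$.

**Assumption 4.** There are finite $\nu,\omega$ such that $p(-\bar x)\le\nu p(\bar x)$ and
$$\mathbb E[x_{a_j}x_{a_j}^\top\mathbf 1_{\mathcal O}]\preceq\omega\,\mathbb E[(x_{a_1}x_{a_1}^\top+x_{a_M}x_{a_M}^\top)\mathbf 1_{\mathcal O}]$$
for every permutation $(a_1,\dots,a_M)$, every $1<j<M$ and every $m\in\mathbb R^d$. Here $\mathcal O=\{x_{a_1}^\top m<\dots<x_{a_M}^\top m\}$. As in [1], discrete laws are allowed.

**Assumption 5 (including the compatibility condition).** Let $\bar\Sigma=I_n\otimes\Sigma$. There are $\phi_0,\beta>0$ such that:

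- $\|\Delta\|_{\bar\Sigma}^2\ge\phi_0^2\|\Delta_{\mathcal J}\|^2$ whenever $\|\Delta_{\mathcal J^c}\|_1\le3\|\Delta_{\mathcal J}\|_1$;
- every principal submatrix of $\bar\Sigma$ on a set $\mathcal B\supseteq\mathcal J$ with $|\mathcal B|\le s_0+4\nu\omega\sqrt{s_0}/\phi_0^2$ has smallest eigenvalue at least $\beta$.

Our upper bounds use neither Assumption 1 nor Assumption 5. The counterexample satisfies all five.

### B. Performance Guarantee

When $W$ is invertible, the payoffs determine $\mu$ but not its split into $K^\top\theta$ and $v$. We therefore study only the combined estimate $m_t$. Let $\mathcal Z=\mathbb R^n\otimes\operatorname{range}(\Sigma)$, a subspace that almost surely contains every feature $z$. The first lemma says that NELA explores all of it.

**Lemma 1.** *Under Assumptions 2–4, if $W$ is invertible, there is $c>0$ such that almost surely $G_t\succeq ctI$ on $\mathcal Z$ for all large $t$.*

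*Proof.* See Appendix B.

The second lemma holds whichever support the Lasso selects.

**Lemma 2.** *Under the same hypotheses, the orthogonal projection $\Delta_t$ of $m_t-\mu$ onto $\mathcal Z$ satisfies $\|\Delta_t\|=O(\sqrt{\log t/t})$ almost surely.*

*Proof.* See Appendix C.

These two lemmas give the bound for the original algorithm.

**Theorem 1 (NELA, invertible $W$).** *Under Assumptions 2–4, if $W$ is invertible, NELA has $R(T)=O(\sqrt{T\log T})$ almost surely. In particular, there is a finite $\tau'$, depending on the instance and the inputs, such that with probability at least $1-\delta$,*
$$R(T)\le NL_T\sqrt T\qquad\text{for all }T\ge\tau'.$$

*Proof.* See Appendix D.

With the sieve, neither lemma is needed.

**Theorem 2 (Sieved NELA, every $W$).** *Under Assumption 2 alone, with probability at least $1-\delta$, Sieved NELA satisfies*
$$R(T)\le C\,(1+NL_T)\sqrt T\qquad\text{for all }T\ge1,$$
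*where $C$ depends only on $\sigma,s_x,s_\theta,s_v,\lambda,\delta$.*

*Proof.* See Appendix E.

**Remark 2.** The notation $O(\cdot)$ in [1] also suppresses these six parameters, so Theorem 2 implies (2). The guarantee comes from the sieve and holds for any rule that chooses among the arms passing (5).

The next result shows that some correction is unavoidable.

**Theorem 3 (Counterexample).** *Fix $\sigma,\lambda_0,\lambda>0$ and $\delta,\varepsilon\in(0,1)$. For every sufficiently large odd $n$, there is an instance with $d=3$, $M=2$ and $s_0=1$ that satisfies Assumptions 1–5 and has the following property. With probability at least $1-\varepsilon$, NELA flags no user after round 1 and*
$$\liminf_{T\to\infty}\frac{R(T)}T\ge\frac{5\sigma}{2n}.$$

*Proof.* See Appendix F.

**Remark 3.** On a fixed instance, the right side of (2) is $O(\sqrt T\log T)$. Theorem 3 therefore refutes (2), in probability and in expectation, even if the constants may depend on the instance. It also refutes the detection guarantee [1, Lemma 2].

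The example exposes a gap in the proof of [1, Lemma 9], which applies a covariance bound for greedy choices [6] to the optimistic rule (3). In the example, the normal users shrink the bonus in one direction so quickly that the anomalous user never tries it.

**Remark 4.** Theorem 1 cannot be made uniform over invertible $W$. For every large $T$, an invertible perturbation of the example has $R(T)\ge2\sigma T/n$ with probability at least $1-2\varepsilon$ (Appendix G). So $\tau'$ cannot be replaced by the $\tau$ of [1].

## VI. Conclusion

The regret theorem of [1] fails as stated, because NELA's bonus does not account for uncertainty about the residual. Its bound has a short proof for invertible $W$ after an instance-dependent burn-in, and a shorter one for every $W$ once the arms are sieved. We have not determined the singular matrices for which unmodified NELA has sublinear regret. In particular, we leave open the uniform complete graph.

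## Appendix

### A. Auxiliary Lemmas

**Lemma 3** ([4, Theorem 2 and Lemmas 10–11]). *Let $r_t=\psi_t^\top\vartheta+\eta_t$, where $\psi_t$ is chosen before the conditionally $\sigma$-sub-Gaussian noise $\eta_t$ is drawn. Suppose that the $\psi_t$ have norm at most $b$ and lie in a fixed $k$-dimensional subspace. Define $B_t,\hat\vartheta_t$ as in Section IV, and put $D_t=\log\det(B_t/\lambda)$. With probability at least $1-\varepsilon$, for all $t\ge0$,*
$$\|\hat\vartheta_t-\vartheta\|_{B_t}\le\sigma\sqrt{D_t+2\log(1/\varepsilon)}+\sqrt\lambda\,\|\vartheta\|.\tag{6}$$
*Moreover, with $P_t=\lambda^{-1}\sum_{s\le t}\|\psi_s\|^2$,*
$$\sum_{s\le t}\|\psi_s\|_{B_{s-1}^{-1}}^2\le\Big(1+\frac{b^2}\lambda\Big)D_t,\qquad \log(1+P_t)\le D_t\le k\log\Big(1+\frac{P_t}k\Big).\tag{7}$$

The first part of (7) follows from $D_t=\sum_{s\le t}\log(1+\|\psi_s\|^2_{B_{s-1}^{-1}})$ and $\log(1+a)\ge a/(1+a)$. The second compares the product and the sum of the eigenvalues.

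We also use the Azuma–Hoeffding inequality: a sum of $t$ conditionally $b$-sub-Gaussian martingale differences exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2tb^2)}$.

### B. Proof of Lemma 1

We may assume $\Sigma\ne0$. Put $\Lambda_t=\lambda(K^\top K)^{-1}+G_t$. Since $A_t=K\Lambda_tK^\top$, we have
$$K^\top A_t^{-1}K=\Lambda_t^{-1},\qquad \|y\|_{A_t^{-1}}=\|z\|_{\Lambda_t^{-1}}.\tag{8}$$
Both $G_t$ and $\Lambda_t$ preserve $\mathcal Z$. Let $\Phi_t$ be the trace of $\Lambda_t^{-1}$ on $\mathcal Z$.

Condition on the first $t$ rounds and on $u_{t+1}=i$. The index of $x$ is $x^\top m+\alpha_t\|x\|_H$, where $m$ is the $i$th block of $m_t$ and $H$ is the $i$th diagonal block of $\Lambda_t^{-1}$. The chosen arm has a bonus at least as large as that of any greedy arm. Since $\alpha_t>0$, its squared $H$-norm is at least
$$f(m)=\max\{\|x\|_H^2:\ x\text{ maximizes }x^\top m\text{ over }\mathcal A_{t+1}\}.$$

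Suppose first that $m$ almost surely produces no ties. Let $x_-$ and $x_+$ be the arms minimizing and maximizing $x^\top m$. Sum Assumption 4 over permutations and ranks, and then use the reflection $\bar x\mapsto-\bar x$. This gives
$$M\operatorname{tr}(\Sigma H)\le(1+M\omega)\,\mathbb E\big[\|x_-\|_H^2+\|x_+\|_H^2\big]\le(1+M\omega)(1+\nu)\,\mathbb Ef(m).$$
The arms are distinct, so such vectors $m$ are dense by Fubini's theorem. The function $f$ is bounded and upper semicontinuous in $m$. The reverse Fatou lemma therefore extends the lower bound on $\mathbb Ef(m)$ to every $m$.

Put $w^2=z_{t+1}^\top\Lambda_t^{-1}z_{t+1}$. Averaging over $i$ gives $\mathbb E[w^2\mid\text{past}]\ge c_1\Phi_t$ for a constant $c_1>0$, because $\bar\Sigma$ is positive definite on $\mathcal Z$. Also, $w^2\le s_x^2\Phi_t\le s_x^2\Phi_0$ and $w^2\le s_x\|\Lambda_t^{-1}z_{t+1}\|$. The Sherman–Morrison formula now yields
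$$\frac1{\Phi_{t+1}}-\frac1{\Phi_t}\ge\frac{\Phi_t-\Phi_{t+1}}{\Phi_t^2}=\frac{\|\Lambda_t^{-1}z_{t+1}\|^2}{(1+w^2)\Phi_t^2}\ge\frac{(w^2/\Phi_t)^2}{s_x^2(1+s_x^2\Phi_0)}.$$
The last numerator lies in $[0,s_x^4]$ and has conditional mean at least $c_1^2$. By Azuma–Hoeffding and Borel–Cantelli, there is $c>0$ such that almost surely $1/\Phi_t\ge2ct$ for all large $t$. The claim follows, since $\Lambda_t\succeq I/\Phi_t$ on $\mathcal Z$ and $G_t=\Lambda_t-\Lambda_0$. ∎

### C. Proof of Lemma 2

Throughout, $t$ is large, $G_t^{-1}$ is the inverse on $\mathcal Z$, and constants may depend on the instance and the sample path. By Lemma 1, all eigenvalues of $G_t$ on $\mathcal Z$ are of order $t$.

*Step 1: the refit nearly solves the normal equations.* Optimality of the Lasso in (4) gives $\|G_t\tilde v_t-\xi_t\|_\infty\le t\ell_t/2$. Let $v'$ be $\tilde v_t$ with the coordinates outside $J_1$ set to zero. This changes each coordinate by at most $4\sqrt N\ell_t$, so $\|G_tv'-\xi_t\|=O(t\ell_t)$.

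By (4), $tF_t(\cdot)$ and $\|G_t(\cdot)-\xi_t\|_{G_t^{-1}}^2$ differ by a constant. Since $F_t(\hat v_t)\le F_t(v')$, we obtain
$$\|G_t\hat v_t-\xi_t\|=O\big(\sqrt{t\log t}\big).\tag{9}$$

*Step 2: a recursion for the error.* Put $p_t=K^\top\hat\theta_t$ and $a_t=z_t^\top\Delta_{t-1}$. The ridge update gives $A_t(\hat\theta_t-\hat\theta_{t-1})=y_t(\eta_t-a_t)$. By (8),
$$G_{t-1}(p_t-p_{t-1})=\tilde z_t(\eta_t-a_t),\qquad\text{where }\tilde z_t=G_{t-1}\Lambda_t^{-1}z_t.$$
Here $\tilde z_t=z_t-(\Lambda_0+z_tz_t^\top)\Lambda_t^{-1}z_t=z_t+O(1/t)$.

By (1) and the definition of $\xi_t$,
$$G_t\Delta_t=\sum_{s\le t}z_sz_s^\top(p_t-p_s)+\sum_{s\le t}z_s\eta_s+(G_t\hat v_t-\xi_t).$$
Summation by parts turns the first sum into $\sum_{s\le t}G_{s-1}(p_s-p_{s-1})=\sum_{s\le t}\tilde z_s(\eta_s-a_s)$. By Azuma–Hoeffding and Borel–Cantelli, almost surely $\sum_{s\le t}z_s\eta_s=O(\sqrt{t\log t})$ and $\eta_t=O(\sqrt{\log t})$. Together with (9), this gives
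$$G_t\Delta_t=g_t+O\big(\sqrt{t\log t}\big),\qquad\text{where } g_t=-\sum_{s\le t}a_s\tilde z_s.\tag{10}$$

*Step 3: a Lyapunov function.* Write $a=a_{t+1}$, $\tilde z=\tilde z_{t+1}$ and $h=\|g_t\|/t$, so that $g_{t+1}=g_t-a\tilde z$. By (10),
$$\tilde z^\top G_t^{-1}g_t=a+\zeta,\qquad \zeta=O\big(\sqrt{\log t/t}+h/t\big).$$
Using $G_{t+1}\succeq G_t$ and $-2a(a+\zeta)\le-a^2+\zeta^2$, we get
$$\|g_{t+1}\|_{G_{t+1}^{-1}}^2\le\|g_t\|_{G_t^{-1}}^2-a^2+\zeta^2+O(a^2/t).$$
By Cauchy–Schwarz, we also have
$$\frac{\|g_{t+1}\|^2}{t+1}\le\frac{\|g_t\|^2}{t+1/2}+2a^2\|\tilde z\|^2\le\frac{\|g_t\|^2}t-\frac{h^2}3+3s_x^2a^2.$$

Set $U_t=\|g_t\|^2/t+4s_x^2\|g_t\|_{G_t^{-1}}^2$. When the two inequalities are combined, the coefficient of $a^2$ is negative. Since $U_t=O(th^2)$, there are $c,C>0$ with
$$U_{t+1}\le U_t-\frac{h^2}4+\frac{C\log t}t\le\Big(1-\frac ct\Big)U_t+\frac{C\log t}t.$$
Induction gives $U_t\le C'\log t$ for a sufficiently large $C'\ge C/c$. Thus $\|g_t\|=O(\sqrt{t\log t})$, and (10) finishes the proof. ∎

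### D. Proof of Theorem 1

By (3) and (8), the regret in round $t+1$ is at most
$$2s_x\|\Delta_t\|+\alpha_t\|z_{t+1}\|_{\Lambda_t^{-1}}.$$
By (7), $\alpha_t=O(\sqrt{\log t})$. Lemmas 1 and 2 then show that both terms are $O(\sqrt{\log t/t})$. Summing proves the first claim.

Since $L_T\sim\log T$, the ratio $R(T)/(NL_T\sqrt T)$ tends to zero almost surely. The last time at which it exceeds one is therefore almost surely finite. Take $\tau'$ larger than the $(1-\delta)$-quantile of that time. ∎

### E. Proof of Theorem 2

Here $\lesssim$ hides only the parameters listed in the theorem. Put $q_t=\|We_{u_t}\|^2$. The columns of $W$ are probability vectors, so $1/n\le q_t\le1$ and $\|\psi_t\|^2\le2s_x^2q_t$. By (7) with $k=2N$, we have $D_T\lesssim NL_T$.

*Case 1: $Q_T\ge N\lambda$.* By (6), with probability at least $1-\delta/2$, we have $\|\hat\vartheta_t-\vartheta\|_{B_t}\le\rho_t$ for all $t$. On this event, the right side of (5) is at least the best mean payoff. The left side exceeds the mean payoff of $x$ by at most $3\rho_t\|\psi(x)\|_{B_t^{-1}}$. Hence, by Cauchy–Schwarz and (7),
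$$R(T)\le3\rho_T\sum_{t\le T}\|\psi_t\|_{B_{t-1}^{-1}}\lesssim\sqrt{(NL_T+n)\,NL_T\,T}.$$
In this case $L_T\ge\log2$, so $n\lesssim NL_T$ and the bound follows.

*Case 2: $Q_T<N\lambda$.* Now $Q_T\le2\lambda NL_T$. Any arm has regret at most $2s_x(s_\theta\sqrt{q_t}+\|v_{u_t}\|)$ in round $t$.

The variables $X_t=\|v_{u_t}\|^2/s_v^2$ (zero if $s_v=0$) are i.i.d. in $[0,1]$ with mean at most $1/n$. Thus $\mathbb Ee^{X_t}\le e^{2/n}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}X_t\le2T/n+\log(2/\delta)\le2Q_T+\log(2/\delta).$$
Cauchy–Schwarz gives $R(T)\lesssim\sqrt{T(1+Q_T)}\lesssim(1+NL_T)\sqrt T$. A union bound over the two events completes the proof. ∎

### F. Proof of Theorem 3

*The instance.* Split users $1,\dots,n-1$ into two equal groups, the first containing user 1 and the second containing user 2. Set
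$$We_i=\begin{cases}e_1,&i\text{ in the first group},\\ e_2,&i\text{ in the second group},\\ (e_1+e_2)/2,&i=n.\end{cases}$$
Let $\theta_1=e_3$, $\theta_2=-e_3$ and $v_n=5\sigma e_3$. All other feature vectors and residuals are zero. The noise is i.i.d. $\mathcal N(0,\sigma^2)$. The two arms are independent, with $x'$ uniform on $\{\pm e_1,\pm e_2\}$ and $x''$ uniform on $\{\pm e_3\}$.

Then $\Sigma=\operatorname{diag}(1/4,1/4,1/2)$. The arm law is symmetric, and the second condition of Assumption 4 is vacuous for $M=2$. So Assumptions 1–5 hold with
$$\nu=\omega=s_x=s_A=1,\quad \phi_0^2=\beta=\tfrac14,\quad s_\theta=\sqrt2,\quad s_1=s_v=5\sigma,\quad\gamma=4\sigma.$$

*A reference run.* Keep the same users, arms, noise and formula for $\alpha_t$, but replace $v$ and every $\hat v_t$ by zero. Steps 1–3 concern this run and hold for any non-anticipating tie rule. Step 4 shows that NELA follows it. The constants $C,t_0,t_1$ depend only on $\sigma,\lambda,\delta,\varepsilon$, and not on $n$.

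All features $y$ lie in the first six coordinates and satisfy $1/2\le\|y\|^2\le1$. We restrict $A_t$ to these coordinates. By (7), $D_t=\log\det(A_t/\lambda)$ satisfies
$$\log\big(1+t/(2\lambda)\big)\le D_t\le6\log(1+t/\lambda).$$

For $u_s\ne n$, the mean payoffs of the two arms differ by exactly one. Let $\bar y_s$ be the feature of the better arm, and put $\bar y_s=0$ when $u_s=n$. These vectors are i.i.d., with
$$\mathbb E[\bar y_s\bar y_s^\top]=(1-1/n)\Gamma,\qquad\Gamma=\tfrac12I_2\otimes\Sigma.$$

Each of the following holds for all $t\ge1$ simultaneously, with probability at least $1-\varepsilon/4$:

- **(a)** $\|\hat\theta_t-\theta\|_{A_t}\le\rho_t^\circ:=\sigma\sqrt{D_t+2\log(4/\varepsilon)}+\sqrt{2\lambda}$.
- **(b)** $\big\|\sum_{s\le t}\bar y_s\bar y_s^\top-t(1-1/n)\Gamma\big\|\le C\sqrt{t\log(2t)}$.
- **(c)** $\big\|\sum_{s\le t}z_s\eta_s\big\|_\infty\le C\sqrt{t\log(2t)}$.

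Statement (a) is (6). Statements (b) and (c) follow from Azuma–Hoeffding and a union bound over times and entries. For (c), first condition on the sequence of users. At most $3t$ coordinates can then be nonzero at time $t$, so $C$ does not depend on $n$. Assume (a)–(c) from now on.

*Step 1: the design matrix.* Since $\alpha_t=11\sigma\sqrt{D_t+2\log(1/\delta)}+\sqrt{2\lambda}$, there is $t_0$ with $\rho_t^\circ\le\alpha_t/10$ for all $t\ge t_0$. If a user other than $n$ receives the worse arm in round $s>t_0$, then (a) and (3) give
$$1\le2\alpha_{s-1}\|y_s\|_{A_{s-1}^{-1}}.$$
By (7), these users receive the worse arm at most $t_0+4\alpha_t^2(1+1/\lambda)D_t\le C\log^2(2t)$ times up to round $t$.

Taking the trace in (b) shows that user $n$ appears at most $t/n+C\sqrt{t\log(2t)}$ times. In all remaining rounds, $y_s=\bar y_s$. Therefore
$$\|A_t/t-\Gamma\|\le C\big(1/n+\sqrt{\log(2t)/t}\big).\tag{11}$$

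*Step 2: user $n$ never receives $x''$.* For this user, $y^\top\Gamma^{-1}y=x^\top\Sigma^{-1}x$. This equals $4$ for $x'$ and $2$ for $x''$. Let $w'$ and $w''$ be the two values of $\|y\|_{A_t^{-1}}$. By (11), there is $t_1\ge t_0$ such that
$$w'\ge\tfrac54w''\quad\text{and}\quad A_t\succeq t\Gamma/2\qquad\text{whenever }t,n\ge t_1.$$
In the reference run, both arms have mean zero for user $n$. By (a),
$$\text{index}(x')\ge0.9\,\alpha_tw'>1.1\,\alpha_tw''\ge\text{index}(x'').$$

For large $n$, with probability at least $1-(t_1+1)/n\ge1-\varepsilon/4$, user $n$ is absent from the first $t_1$ rounds and $u_2\ne u_1$. Assume this as well. Then user $n$ receives $x'$ at every visit.

*Step 3: the Lasso returns zero.* We have $\|y_s\|^2_{A_s^{-1}}\le C/s$ for all $s$. This follows from Step 2 when $s\ge t_1$, and from $A_s\succeq\lambda I$ otherwise. By (a) and (c), for $t\ge2$,
$$\|\xi_t\|_\infty\le\Big\|\sum_{s\le t}z_s\eta_s\Big\|_\infty+\sum_{s\le t}\rho_s^\circ\|y_s\|_{A_s^{-1}}\le C\sqrt{t\log t}.$$
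On the other hand, $t\ell_t/2=\lambda_0\sqrt{t\log t\,\log(3n)/2}$. So for large $n$,
$$\|\xi_t\|_\infty<t\ell_t/2\qquad\text{for all }t\ge2.\tag{12}$$
By (4), zero is then the unique Lasso minimizer on the reference data.

*Step 4: NELA follows the reference run.* The two runs agree in round 1, since $u_1\ne n$. Suppose that their arms, payoffs and ridge estimates agree through round $t$. If $t\ge2$, then (12) gives $J_1=\emptyset$ and $\hat v_t=0$. If $t=1$, then $\hat v_1$ is supported on the block of $u_1\ne u_2$.

In either case, $z^\top\hat v_t=0$ for both arms of round $t+1$, so the two runs choose the same arm. By Step 2, that arm has $z_{t+1}^\top v=0$. Hence the payoffs and ridge updates agree too.

By induction, with probability at least $1-\varepsilon$, NELA never gives $x''$ to user $n$ and flags nobody after round 1. It loses $5\sigma$ whenever $u_t=n$ and $x''=e_3$. These rounds almost surely have limiting frequency $1/(2n)$. ∎

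### G. Proof of Remark 4

The matrix of Appendix F satisfies $W^2=W$. Hence $W_\kappa=(1-\kappa)W+\kappa I$ is an invertible influence matrix for $0<\kappa<1$. Fix $T$ and a realization of the users, arms and noise, and consider the reference run for $W_\kappa$.

Given the earlier choices, the difference between the two indices is real-analytic in $\kappa$ near zero. For small $\kappa>0$, it therefore has constant sign or vanishes identically. By induction, the first $T$ choices stabilize as $\kappa\downarrow0$. The limiting choices form a reference run for $W$ with a non-anticipating tie rule, so Steps 1–3 apply to them.

Inequality (12) is strict, so it persists for $2\le t\le T$ and small $\kappa$. Step 4 then applies to $W_\kappa$ through round $T$. By Fatou's lemma, the probability that user $n$ never receives $x''$ up to round $T$ has limit inferior at least $1-\varepsilon$ as $\kappa\downarrow0$.

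The mean payoffs of user $n$ do not depend on $\kappa$. For large $T$, with probability at least $1-\varepsilon/2$, at least $2T/(5n)$ rounds have $u_t=n$ and $x''=e_3$. Choosing $\kappa$ small enough gives the claim. ∎
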